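# SEMI-CONTINUOUS SOLVABILITY OF THE AVERAGE REWARD OPTIMALITY EQUATION IS NOT A BOREL PROPERTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a Markovian decision process with Borel state space $S$, compact metric action space $A$, weakly continuous law of motion $q$ and bounded upper semi-continuous reward $r$. Its average reward problem is usually treated through the optimality equation

$$g+v(s)=\max_{a\in A}\Big\{r(s,a)+\int_S v(s')\,q(ds'\mid s,a)\Big\},\qquad s\in S. \tag{1}$$

Iwamoto [6, Theorem 1 and Corollary] assumes that (1) has a bounded upper semi-continuous solution. He deduces that a stationary policy is optimal and that the optimal $n$-stage reward stays within a constant of $ng$. He then constructs such a solution by discounting and by successive approximations, under recurrence conditions.

We ask whether these sufficient conditions can be improved to a necessary and sufficient one, and whether some method of approximation finds such a solution whenever there is one. For Borel conditions and Borel methods, both answers are negative. We exhibit one process on a polytope in $\mathbb R^5$, with polynomial law of motion and polynomial rewards $r'+\theta r''$, which behaves as follows. For every $\theta$ in the Cantor ternary set, the optimal $n$-stage reward is within $1$ of $n\theta^2$. But (1) has a bounded upper semi-continuous solution if and only if *the positions of the digit $2$ in $\theta$ include all positive differences of some infinite set of integers*. In that case it even has a continuous solution. The set of these $\theta$ is complete analytic, which is the greatest complexity possible for continuous data on compact spaces.

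For denumerable states and finitely many actions, bounded solvability is equivalent to boundedness of the relative discounted values; see Fernández-Gaucherand, Arapostathis and Marcus [5]. For an irreducible Feller chain on a compact space without control, bounded sums give a continuous solution, by Kornfeld and Lin's extension [9] of the Gottschalk–Hedlund theorem. For weakly continuous controlled processes, Schäl [13] and Feinberg, Kasyanov and Zadoianchuk [4] obtain from boundedness conditions a semi-continuous solution of an inequality. The equation itself is obtained under equicontinuity by Ross [12], under semi-equicontinuity by Feinberg, Kasyanov and Liang [3], and under geometric ergodicity by Jaśkiewicz and Nowak [7]. Cavazos-Cadena [2] separates the inequality from the equation on a denumerable space, where the obstacle is unboundedness. I know of no earlier lower bound on the complexity of semi-continuous solvability. Our use of singular distribution functions is related to Auslander's [1] description of continuous Lyapunov functions by transfinite prolongations, and to Hurewicz's theorem on uncountable compact sets [8, §27].

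Section 2 fixes the notation. Section 3 gives the polynomial process, and a second example with two actions and a deterministic linear law. Section 4 proves that solvability is complete analytic in both examples, and that no Borel method solves the first. We show there that successive approximations do work when continued transfinitely, but that no countable ordinal bounds their length. Finally we show that the difficulty persists under Assumption (III)′ of [6] as printed, so that Theorem 4 of [6] needs a correction.

## 2. Definitions and the solvability problem.

As in [6], $C_1(S)$ is the set of bounded upper semi-continuous functions on $S$. For compact $S$, $C(S)$ is the Banach space of continuous functions. We write $Tv$ for the right hand side of (1), with supremum in place of maximum. Thus $T^n0$ is the optimal $n$-stage reward.

A *solution* of (1) is a constant $g$ together with a bounded Borel function $v$ for which (1) holds, the maximum being attained. It is called *upper semi-continuous* or *continuous* if $v$ is. Since $T$ is monotone and commutes with the addition of constants, every solution satisfies

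$$\|T^n0-ng\|\le 2\|v\|,\qquad n\ge1. \tag{2}$$

In particular all solutions have the same $g$.

**LEMMA 1.** *The operator $T$ maps $C_1(S)$ into itself, and on $C_1(S)$ its supremum is attained. If $v_k\in C_1(S)$ decrease to a bounded function $v$, then $Tv_k$ decreases to $Tv$.*

PROOF. The first assertion is due to Maitra [10]; see [6, Lemmas 4 and 6]. The second follows from monotone convergence, because the maxima of decreasing upper semi-continuous functions on the compact set $A$ converge to the maximum of their limit. ∎

A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. An analytic set is *complete* if every analytic subset of a zero-dimensional Polish space is its inverse image under a continuous map. A complete analytic set is not coanalytic, hence not Borel. Put $\mathbb N=\{1,2,\dots\}$. A *tree* is a set of finite sequences from $\mathbb N$ which is closed under initial segments. Trees, and subsets of $\mathbb N$, carry the product topology.

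**LEMMA 2** (Kechris [8, §§27, 28, 15]).

(a) *The trees having an infinite branch form a complete analytic set.*

(b) *If $X,Y$ are Polish and a Borel set $B\subset X\times Y$ has compact sections $B_x$, then its projection to $X$ is Borel.*

(c) *The image of a continuous one-to-one map between Polish spaces is Borel.*

Call $D\subset\mathbb N$ a *$\Delta$-set* if there are integers $n_0<n_1<\cdots$ with $n_j-n_i\in D$ whenever $i<j$. Let $K$ be the Cantor ternary set. The formula

$$\theta=\sum_{n\in D(\theta)}2\cdot3^{-n}$$

defines a homeomorphism $\theta\mapsto D(\theta)$ of $K$ onto the subsets of $\mathbb N$. The *Cantor intervals of level $n$* are the $2^n$ closed intervals of length $3^{-n}$ in the usual construction of $K$. Any two of them are at distance at least $3^{-n}$.

## 3. Existence of a semi-continuous solution and sets of differences.

We begin with a problem about functions of one variable. Fix $D\subset\mathbb N$. For a finite set $F\subset\mathbb N$ put

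$$l_F=\sum_{n\in F}2^{-n},\qquad u_F=l_F+2^{-\max F},$$

where $\max\emptyset=0$. Call a non-empty $F$ *defective* if $\max F-k\notin D$ for some $k\in F\cup\{0\}$ with $k<\max F$.

**LEMMA 3.** *Let $V$ be a real upper semi-continuous function on $[0,1]$ with $V(0)<V(1)$. If $V(l_F)\ge V(u_F)$ for every defective $F$, then $D$ is a $\Delta$-set.*

PROOF. Call $F$ *rising* if $V(l_F)<V(u_F)$. The empty set is rising. Let $F$ be rising. For $n>\max F$, the endpoints belonging to $F\cup\{n\}$ are $l_F+2^{-n}$ and $l_F+2^{-n+1}$. If none of these sets were rising, we should have $V(l_F+2^{-n})\ge V(u_F)$ for all such $n$. Upper semi-continuity would then give $V(l_F)\ge V(u_F)$, a contradiction.

Hence there are $0=n_0<n_1<\cdots$ such that every $\{n_1,\dots,n_j\}$ is rising. None of these sets is defective, so $n_j-n_i\in D$ for all $i<j$. ∎

A *staircase* for $D$ is a non-decreasing function $V$ on $[0,1]$ such that $V(0)=0$, $V=1$ on $[1/2,1]$, and

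$$V\text{ is constant on }[\,l_F-2^{-\max F-2},\,u_F\,]\text{ for every defective }F. \tag{3}$$

**LEMMA 4.** *Every $D$ has a staircase. Every $\Delta$-set has a continuous staircase.*

PROOF. The intervals in (3) lie in $(0,1]$, so the indicator function of $(0,1]$ is a staircase.

Let $D$ be a $\Delta$-set. By translating and thinning the sequence in the definition, we may suppose that $n_0=0$ and $n_{i+1}\ge n_i+2$. Let $V$ be the distribution function of

$$X=\sum_{i\ge1}\varepsilon_i2^{-n_i},$$

where the $\varepsilon_i$ are independent and uniform on $\{0,1\}$. Then $0\le X\le1/3$ and $X$ has no atoms. Thus $V$ is continuous, $V(0)=0$ and $V(1/2)=1$.

Let $F$ be defective and $n=\max F$. Almost surely $X$ is not a dyadic rational. In that case $X\in[l_F,u_F]$ would force $F\subset\{n_1,n_2,\dots\}$, which is impossible for a defective set. Similarly $X\in[l_F-2^{-n-2},l_F]$ would force the binary digits of $X$ in places $n+1$ and $n+2$ both to be $1$, which is excluded by the thinning. This proves (3). ∎

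We now define the process $M_\theta$, for $0\le\theta\le1$. A state is a triple $s=(x,I,J)$, where $x\in[0,1]$, and $I=[l,u]$ and $J=[y,y']$ are closed subintervals of $[0,1]$, possibly degenerate. Thus $S$ is the product of a segment and two triangles.

Let $m=(l+u)/2$, and let $I_0=[l,m]$ and $I_1=[m,u]$ be the halves of $I$. Let $J_0$ and $J_1$ be the first and last thirds of $J$. With $|\cdot|$ denoting length, put

$$o(x)=(x,[0,1],[0,1]),\qquad p(s)=|I|^4/64 .$$

An action consists of one of the eight labels below and a number $a\in[0,1]$.

| label | next state | $b$ | $e$ |
|---|---|---|---|
| wait | $s$ | $a$ | $0$ |
| return | $o(0)$ | $a$ | $2x-1$ |
| split $(i,j)$, for $i,j\in\{0,1\}$ | $(x,I_i,J_j)$ | $a$ | $0$ |
| mark | $(x,I_1,[0,1])$ | $a$ | $0$ |
| try | $o(u)$ with probability $p(s)$, otherwise $s$ | $y+a(y'-y)/3$ | $-(x-m)^2$ |

The reward is

$$r_\theta=2\theta b-b^2+e=\theta^2-(\theta-b)^2+e .$$

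For each label, the next states, their probabilities and the reward are polynomials with rational coefficients. The law of motion is weakly continuous and independent of $\theta$, and the reward is affine in $\theta$.

The five states obtained from $s$ by splitting or marking are the *successors* of $s$. The states obtained by taking successors $n\ge0$ times are its *descendants of generation $n$*. For $|I|>0$ put

$$\kappa(s)=\frac{(x-m)^2+\operatorname{dist}(\theta,J_0)^2}{p(s)}.$$

Waiting with $a=\theta$ gives exactly $\theta^2+v(s)$ inside the braces of (1). Hence $\{\theta^2,v\}$ is a solution if and only if no action gives more. On maximizing over $a$, this becomes the system

$$v(s)\ge 2x-1+v(o(0)), \tag{4}$$

$$v(s)\ge v(s')\quad\text{for each successor }s'\text{ of }s, \tag{5}$$

$$v(s)\ge v(o(u))-\kappa(s)\quad\text{if }|I|>0. \tag{6}$$

When $|I|=0$, trying imposes no condition.

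**LEMMA 5.** *Let $\theta\in K$ and let $V$ be a staircase for $D(\theta)$. Then $M_\theta$ has a solution $\{\theta^2,v\}$ with $0\le v\le1$, which is continuous if $V$ is.*

PROOF. Define

$$\psi(s)=\begin{cases}\max\{V(x),\,V(u)-\kappa(s)\},&|I|>0,\\ V(x),&|I|=0.\end{cases}$$

Let $v(s)$ be the supremum of $\psi$ over the descendants of $s$. As a countable supremum of Borel functions, $v$ is Borel. It satisfies (5), and $0\le V(x)\le\psi(s)\le v(s)\le1$. Observe also that $\psi(s)>V(x)$ implies $\kappa(s)<1$, and hence

$$|x-m|<|I|^2/8,\qquad \operatorname{dist}(\theta,J_0)<|I|^2/8. \tag{7}$$

We claim that $v(o(x))=V(x)$. Let $s=(x,I,J)$ be a descendant of $o(x)$ of generation $n$. Let $F$ consist of $n+1$ and the numbers of those steps at which the right half of the first interval was taken. Let $k$ be the last step at which a mark was made, with $k=0$ if there was none. Then

$$|I|=2^{-n},\qquad m=l_F,\qquad u=u_F,\qquad k\in F\cup\{0\},$$

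and $J$ is a Cantor interval of level $n-k$.

Suppose that $\psi(s)>V(x)$. Since $|J_0|\ge3^{-n-1}>|I|^2/8$, the second inequality of (7) shows that $\theta\in J_0$. Thus $n+1-k\notin D(\theta)$, and $F$ is defective. The first inequality of (7) gives $x>l_F-2^{-n-3}$. By (3) and monotonicity, $V(x)\ge V(u_F)$, which contradicts $\psi(s)>V(x)$. The claim follows.

Now (6) holds because $v\ge\psi$ and $v(o(u))=V(u)$. Inequality (4) holds because $v(s)\ge V(x)\ge2x-1$ and $v(o(0))=0$. So $\{\theta^2,v\}$ is a solution.

Finally let $V$ be continuous, with modulus of continuity $\omega$. The first inequality of (7) implies $|x-u|\le|I|$. Therefore

$$0\le\psi(s)-V(x)\le\omega(|I|),\qquad s\in S. \tag{8}$$

The function $\psi$ is continuous where $|I|>0$, and by (8) it is continuous on all of $S$. Let $v_N(s)$ be the maximum of $\psi$ over the descendants of $s$ of generation at most $N$. Then $v_N$ is continuous and $v_N(s)\ge V(x)$. Each successor keeps $x$ and halves $|I|$, so (8) gives

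$$v_N\le v\le v_N+\omega(2^{-N}).$$

Hence $v$ is continuous. ∎

**THEOREM 1.** *Let $\theta\in K$. Then $M_\theta$ has a solution of* (1), *and*

$$n\theta^2\le T^n0\le n\theta^2+1,\qquad n\ge1. \tag{9}$$

*Moreover, the following are equivalent:*

(i) *there is an upper semi-continuous solution;*

(ii) *there is a continuous solution;*

(iii) *$D(\theta)$ is a $\Delta$-set.*

PROOF. Lemmas 4 and 5 give a solution $\{\theta^2,v\}$ with $0\le v\le1$. Thus $T^n0\le T^nv\le n\theta^2+1$. The other half of (9) is obtained by waiting. The same lemmas show that (iii) implies (ii), and (ii) plainly implies (i).

Let $\{g,v\}$ be an upper semi-continuous solution. By (2) and (9), $g=\theta^2$, so (4)–(6) hold. The function $V(x)=v(o(x))$ is upper semi-continuous, and (4) at $o(1)$ gives $V(1)\ge V(0)+1$.

Let $F$ be defective, with $\max F=n+1$. Choose $k\in F\cup\{0\}$ such that $k\le n$ and $n+1-k\notin D(\theta)$. Starting from $o(l_F)$, take successors $n$ times as follows:

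- take the right half of the first interval exactly at the steps belonging to $F$;
- mark at step $k$ if $k\ge1$, and split at all other steps;
- after step $k$, always keep the third of the second interval which contains $\theta$.

At the resulting state $s$ we have $x=m=l_F$, $u=u_F$ and $\theta\in J_0$. Hence $\kappa(s)=0$, and (5) and (6) give

$$V(l_F)\ge v(s)\ge V(u_F).$$

Lemma 3 now yields (iii). ∎

For example, $D(1/4)$ consists of the even numbers and $D(3/4)$ of the odd numbers. So $M_{1/4}$ has a continuous solution, while $M_{3/4}$ has no upper semi-continuous one. In particular the converse of the Corollary to [6, Theorem 1] is false. Waiting is average optimal in both processes; it is only the equation that distinguishes them.

The example does not depend on a lack of communication. Add actions which move from any state to any chosen state, with $b=a$ and $e=-1$. The solutions of Lemma 5 remain solutions, since they take values in $[0,1]$, and (4)–(6) remain necessary. Thus Theorem 1 still holds.

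If the rewards are only required to be continuous, a much simpler law suffices. Let the state $(z,t)\in(\mathbb R/\mathbb Z)\times[0,1/64]$ consist of a position and a speed, and take two actions,

$$\text{go}:\ (z,t)\mapsto(z+t,t),\qquad\qquad\text{stop}:\ (z,t)\mapsto(z,0). \tag{10}$$

**THEOREM 2.** *For the law* (10) *there is a continuous map $D\mapsto r_D\in C(S\times A)$ with the following properties. Equation* (1) *for $r_D$ always has a solution. It has a continuous solution if $D$ is a $\Delta$-set, and no upper semi-continuous solution otherwise.*

PROOF. Let $n\ge3$. Call a closed dyadic interval of length $2^{-n}$ *free* if, modulo $1$, it lies in $[l_F,u_F]$ for some defective $F$ with $\max F\le n$. Otherwise call it *charged*. The interval $[0,2^{-n}]$ is charged, and the left half of a charged interval is charged.

Let $\rho_n$ vanish on the free intervals. On each charged interval let it vanish at the endpoints, equal $2^{n+3}$ on the middle half, and be linear on the two remaining quarters. Put $\rho(z,4^{-n})=\rho_n(z)$ and interpolate linearly in $t$. Let the reward $r_D$ be $t-t\rho(z,t)$ for going with $t>0$, and $0$ in all other cases.

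For $4^{-n-1}\le t\le4^{-n}$ we have $t\rho\le2^{4-n}$. Also $\rho_n$ depends only on $D\cap[1,n]$. Hence $r_D$ is continuous and depends continuously on $D$.

Let $V$ be a staircase for $D$, extended to $\mathbb R$ by $V(z+1)=V(z)+1$. Put $\omega(\delta)=\sup_z\{V(z+\delta)-V(z)\}$, which is at most $1$ for $\delta\le1$. For $t>0$ and $k\ge0$ let

$$H_k(z,t)=V(z+kt)-\sum_{i=0}^{k-1}t\rho(z+it,t).$$

Suppose that $4^{-n-1}\le t\le4^{-n}$ and $j\in\{n,n+1\}$, so that $t\le2^{-j-2}$. If a charged interval of length $2^{-j}$ lies in $[z,z+kt]$, then its middle half contains at least $2^{-j-2}/t$ of the points $z+it$ with $i<k$. These contribute at least $2$ to $\sum_i t\rho_j(z+it)$. Apply this to a charged interval of length $2^{-n}$ and to its left half. It follows that each such interval inside $[z,z+kt]$ contributes at least $2$ to the sum in $H_k$.

Let $N$ be the number of these intervals; then $N\ge kt-2$. The function $V$ rises by at most $1$ across each of them, and not at all across a free interval. Allowing for two incomplete intervals at the ends, we obtain

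$$H_k(z,t)\le V(z)+2\omega(2^{-n})-N. \tag{11}$$

Put $W(z,t)=\sup_kH_k(z,t)$ for $t>0$, and $W(z,0)=V(z)$. By (11), only $k\le4/t$ matter, and $0\le W(z,t)-V(z)\le2\omega(2^{-n})$. Hence $v(z,t)=W(z,t)-z$ is a bounded Borel function on $S$, continuous if $V$ is. For $t>0$,

$$W(z,t)=\max\{V(z),\ W(z+t,t)-t\rho(z,t)\},$$

which is (1) for $\{0,v\}$. At $t=0$ that equation is trivial. Lemma 4 now gives both existence assertions.

Conversely, let $\{g,v\}$ be an upper semi-continuous solution. Then $g=0$ by (2). Put $V(z)=z+v(z,0)$ on $[0,1]$, so that $V(1)=V(0)+1$. Let $F$ be defective, and let $t=4^{-n}$ with $n$ large. Then $\rho(\cdot,t)$ vanishes on $[l_F,u_F]$, and $u_F-l_F$ is a multiple of $t$. Going from $l_F$ to $u_F$ and stopping shows that

$$v(l_F,t)\ge u_F-l_F+v(u_F,0).$$

As $n\to\infty$, upper semi-continuity gives $V(l_F)\ge V(u_F)$. By Lemma 3, $D$ is a $\Delta$-set. ∎

## 4. Complexity of the solvability problem and the method of successive approximations.

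We first bound the complexity of the problem from above.

**LEMMA 6.** *Let $S$ and $A$ be compact metric and $q$ weakly continuous. The rewards in $C(S\times A)$ which admit an upper semi-continuous solution form an analytic set. So do those which admit a continuous solution.*

PROOF. The map $(r,v)\mapsto Tv$ is continuous from $C(S\times A)\times C(S)$ to $C(S)$. So the second set is a projection of a closed set.

The members of $C_1(S)$ are the limits of uniformly bounded decreasing sequences $(v_k)$ in $C(S)$. By Lemma 1, such a limit solves (1) if and only if $g+v_k$ and $Tv_k$ have the same limit. For decreasing sequences $(\varphi_k)$ and $(\chi_k)$ in $C(S)$, compactness shows that $\lim\varphi_k\le\lim\chi_k$ if and only if for every $k$ there is $j$ with

$$\max_S(\varphi_j-\chi_k)<1/k.$$

Thus (1) is a Borel condition on $(r,g,(v_k))$, and the first set is its projection. ∎

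The next fact is known; see Mazurkiewicz and Żeberski [11]. We include a proof.

**LEMMA 7.** *There is a continuous map $\tau\mapsto D_\tau$ from trees to subsets of $\mathbb N$ such that $D_\tau$ is a $\Delta$-set if and only if $\tau$ has an infinite branch.*

PROOF. List all finite sequences without repetition as $\sigma_0,\sigma_1,\dots$, each after its proper initial segments. Put

$$D_\tau=\{4^c-4^d:\ \sigma_c\in\tau,\ \sigma_d\text{ is a proper initial segment of }\sigma_c\}.$$

The number $4^c-4^d$ determines $c$ and $d$, so the map is continuous. An infinite branch clearly makes $D_\tau$ a $\Delta$-set.

Conversely, let $n_0<n_1<\cdots$ have all their differences in $D_\tau$. Write $n_j-n_0=4^{c_j}-4^{d_j}$ with $c_j>d_j$. Passing to a subsequence, we may suppose that $c_1<c_2<\cdots$. For $1\le i<j$ write $n_j-n_i=4^c-4^d$. Then

$$4^{c_j}+4^{d_i}+4^{d}=4^{c_i}+4^{d_j}+4^{c}.$$

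By uniqueness of expansions in base $4$, the exponents on the two sides agree, with multiplicity. Since $c_j$ exceeds $c_i$ and $d_j$, we have $c=c_j$. Since $c_i\ne d_i$, we then have $d=c_i$. Thus $\sigma_{c_i}$ is a proper initial segment of $\sigma_{c_j}\in\tau$ whenever $i<j$, and $\tau$ has an infinite branch. ∎

**THEOREM 3.** *The following sets are complete analytic, and hence not Borel:*

(a) *the set of $\theta\in K$, and the set of $\theta\in[0,1]$, for which $M_\theta$ has an upper semi-continuous solution;*

(b) *the set of continuous rewards which admit an upper semi-continuous solution under the law* (10).

*The same holds for continuous solutions.*

PROOF. The sets are analytic by Lemma 6. By Lemma 7 and Theorems 1 and 2, the set of Lemma 2(a) is a continuous inverse image of each of them. ∎

Boundedness, equicontinuity and uniform convergence of the sequence $T^n0-ng$ are Borel conditions on the reward, when $g$ is taken as $\limsup_n T^n0(s)/n$ at a fixed state $s$. By Theorem 3, no countable combination of conditions of this kind can characterize the hypothesis of [6, Theorem 1].

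For continuous solutions, the number of actions in (b) is the least possible. With one action and a fixed law, the solvable rewards form the range of the bounded linear map $(g,v)\mapsto g+v-qv$. Factoring out its kernel and applying Lemma 2(c) shows that this range is Borel.

We next show that a solution cannot be found by a Borel method, even when it is known to exist.

**THEOREM 4.** *Let $\Phi:K\times S\to\mathbb R$ be Borel, where $S$ is the state space of $M_\theta$. There is $\theta\in K$ such that $M_\theta$ has a continuous solution, but $\{\theta^2,\Phi(\theta,\cdot)\}$ is not an upper semi-continuous solution.*

PROOF. Let $G$ be the set of $\theta\in K$ for which $\Phi(\theta,\cdot)$ is bounded, is upper semi-continuous and satisfies (4)–(6). The last two requirements are Borel conditions quantified over all convergent sequences of states and over all states, respectively. They are therefore coanalytic. Boundedness is a countable union of coanalytic conditions. Hence $G$ is coanalytic.

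If the assertion failed, Theorem 1 would show that $G$ is exactly the set of $\theta\in K$ admitting an upper semi-continuous solution. This contradicts Theorem 3. ∎

There is nevertheless an exact criterion, which uses all the countable ordinals. Write $h^*$ for the least upper semi-continuous majorant of a bounded function $h$. Suppose that

$$\sup_n\|T^n0-ng\|<\infty, \tag{12}$$

which is necessary for solvability by (2). Define

$$w_0=\inf_N\Big(\sup_{n\ge N}(T^n0-ng)\Big)^*,\qquad w_{\xi+1}=Tw_\xi-g,\qquad w_\lambda=\Big(\sup_{\xi<\lambda}w_\xi\Big)^*, \tag{13}$$

where $\lambda$ is a limit ordinal. The scheme *diverges* at $\lambda$ if the last supremum is unbounded, and *stops* at $\xi$ if $w_{\xi+1}=w_\xi$. The choice of $w_0$ follows [4, 13], and the continuation is a form of Perron's method. The main content of the next theorem is part (b).

**THEOREM 5.** (a) *For any process as in Section 1 which satisfies* (12), *the scheme* (13) *diverges or stops at a countable ordinal. It stops if and only if* (1) *has an upper semi-continuous solution, and then it yields one.*

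(b) *For every countable ordinal $\xi$ there is $\theta\in K$ such that $M_\theta$ has a continuous solution and $w_{\xi+1}\ne w_\xi$.*

PROOF. (a) Put $h_N=(\sup_{n\ge N}(T^n0-ng))^*$. The function $Th_N-g$ is upper semi-continuous and majorizes $T^n0-ng$ for $n\ge N+1$. Hence $h_{N+1}\le Th_N-g$, and Lemma 1 gives $w_0\le Tw_0-g$.

The inequality $w_\xi\le Tw_\xi-g$ passes to successor ordinals by monotonicity. At a limit ordinal $\lambda$ where the scheme does not diverge, $Tw_\lambda-g$ is an upper semi-continuous majorant of all earlier $w_\xi$, hence of $w_\lambda$. So the closed sets

$$\{(s,c)\in S\times\mathbb R:\ c\le w_\xi(s)\}$$

increase with $\xi$. In a second countable space they cannot increase strictly at every countable ordinal. Thus the scheme diverges or stops.

If it stops at $\xi$, then $\{g,w_\xi\}$ is an upper semi-continuous solution. Conversely, let $\{g,v\}$ be such a solution, and add a constant so that $v\ge w_0$. By induction $w_0\le w_\xi\le v$ for all $\xi$, so the scheme cannot diverge.

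(b) For every $\theta\in K$ run (13) for $M_\theta$, replacing each new function by its minimum with $2$. Call the results $\tilde w_\xi(\theta,s)$. They are upper semi-continuous in $s$, and they take values in $[0,2]$ by (9) and the waiting action.

If $D(\theta)$ is a $\Delta$-set, let $v$ be the continuous solution of Lemma 5. Then $w_0\le1\le v+1$, and so $w_\xi\le v+1\le2$ for all $\xi$. For these $\theta$ the truncation changes nothing.

Each $\tilde w_\xi$ with $\xi$ countable is jointly Borel in $(\theta,s)$. Indeed, by Lemma 2(b) applied to upper level sets, a Borel function remains Borel when maximized over a compact variable in which it is upper semi-continuous. This handles $T$. It also handles the envelopes, because for upper semi-continuous functions $h_j$,

$$\Big(\sup_jh_j\Big)^*(s)=\inf_k\ \sup_j\ \max\{h_j(s'):s'\in S,\ |s'-s|\le1/k\}.$$

Induction on $\xi$ proves the claim. Now apply Theorem 4 to $\Phi=\tilde w_\xi$. ∎

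We close with Assumption (III)′ of [6]. It requires a state $s_0$, an integer $\nu\ge0$ and $\alpha>0$ with the following property: from every state and under every fixed sequence of $\nu+1$ actions, the process is at $s_0$ after $\nu+1$ steps with probability at least $\alpha$. Theorem 4 of [6] asserts that successive approximations then converge uniformly to an upper semi-continuous solution.

**COROLLARY.** *For every $0<\alpha<1$, Theorems 1 and 4 hold for a family of processes with compact state and action spaces, continuous rewards affine in $\theta$, and one weakly continuous law satisfying* (III)′ *with $\nu=1$ and this $\alpha$.*

PROOF. Choose an integer $k$ with $1-1/k\ge\alpha$. Attach an index in $\{1,\dots,k\}$ to every state and every action of $M_\theta$, and add an isolated state $s_0$. If the indices of state and action agree, let the process behave as $M_\theta$ and draw the next index uniformly and independently. If they disagree, or if the state is $s_0$, let it earn $2\theta a-a^2$ and move to $s_0$. A second action fixed in advance matches the new index with probability $1/k$. Hence (III)′ holds.

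A solution $v$ from Lemma 5 extends to the new process by $v'(s,i)=v(s)$ and $v'(s_0)=0$, because $v\ge0$. This gives (9) and the existence assertions as before.

Conversely, let $\{g,v'\}$ be an upper semi-continuous solution of the new process. Then $g=\theta^2$. Put $v(s)=k^{-1}\sum_iv'(s,i)$. The actions with matching index show that $\theta^2+v\ge Tv$ in $M_\theta$, and waiting gives equality. So $v$ is an upper semi-continuous solution for $M_\theta$. This transfers Theorem 1, and averaging $\Phi$ over the index in the same way transfers Theorem 4. ∎

Thus Theorem 4 of [6] is false with (III)′ as printed; take $\theta=3/4$. Its proof moves an infimum over the second action outside an integral over the intermediate state. The argument is valid when (III)′ is imposed on all sequences of measurable decision rules. With fixed sequences of actions, the Corollary shows that the theorem cannot be repaired even by assuming that a continuous solution exists and allowing any Borel method of finding it.
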